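# On the necessity of equivariance for calibrated Bayesian prediction

Claude

*Autonomous unpublished manuscript*

**Abstract** In a group model, the right Haar prior gives prediction limits whose frequentist coverage equals their posterior probability. This paper proves a converse for predicting one future observation from a type II censored sample. We consider regular analytic families with any number of parameters. If some prior makes the coverage error $o(1/n)$ over a range of censoring fractions, however narrow, then the family is an open part of a group model, the prior is right Haar, and there are at most three parameters. Coverage is exact if and only if the parameter space is almost all of the group. We also solve the problem for experiments with several tests, regression included, when the prior may depend on the design. The group is then replaced by a symmetric space, and the prior is the square of its volume element divided by Jeffreys' prior. For a single population this yields exactly two further types of family.

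**Keywords** Censoring · Prediction limit · Probability matching · Right Haar prior · Symmetric space · Transformation group

## 1 Introduction

Suppose that $n$ units with lifetime distribution $F_\theta$ are put on test, the test is stopped at the $k$th failure, and an upper limit is wanted for the lifetime $Y$ of a new unit. A Bayesian takes the $\alpha$ quantile of the posterior predictive distribution. A frequentist asks for a limit that covers $Y$ with probability $\alpha$ under every $\theta$. When the model is generated by a group, the right Haar prior satisfies both; see Hora and Buehler (1967), Severini et al. (2002) and Eaton and Sudderth (2004). This agreement is one of the strongest arguments for equivariant prediction. Lawless and Fredette (2005) and Tian et al. (2022) discuss the corresponding frequentist methods.

Zhou and Nayak (2015) developed a general framework for equivariant prediction, in which the transformations of $Y$ may depend on the observed data. The censored life test is their leading example, and they left prediction intervals and the role of right Haar priors for future work. Like the earlier authors, they start from a group. We ask the reverse question: does agreement between Bayesian and frequentist prediction force a group to exist?

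Lindley (1958) proved a result of this kind for fiducial distributions of one parameter. For prediction from complete samples, Datta et al. (2000) found the differential equation that a prior must satisfy to make the coverage error $o(1/n)$. They showed that with one parameter only Jeffreys' prior can satisfy it for all $\alpha$. Sweeting (2008) proved that a solution is unique in any dimension. He suggested that solutions are rare outside transformation models, and was unable to construct a two-parameter instance. We know of no characterization of the multiparameter models that admit such priors.

Two facts indicate the difficulty. Exact coverage alone does not force symmetry, since in exponential families it can be obtained by conditioning (see Hoff 2023). Nor does the equation of Datta et al., as our Example 3 shows. The additional requirement that we use is calibration under censoring, which right Haar priors satisfy automatically.

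In Sect. 2, we formalize the problem and derive the coverage error. Section 3 proves the main result, Theorem 1: a prior that is calibrated under arbitrarily light censoring must be a right Haar prior in a group model. Section 4 gives examples. In Sect. 5, we allow regression and design-dependent priors, and find that a weaker kind of symmetry is then necessary and sufficient. Section 6 states what remains open.

## 2 Calibration of prediction limits

### 2.1 The prediction problem

Let $\Theta\subset\mathbb R^d$ be open and connected, and let $I$ be an open interval. Let $F_\theta$ be a distribution function on $I$, with density $f_\theta$, log density $\ell_\theta$ and quantile function $Q_\theta$. The symbols $\nabla$, $\partial_i$ and $\operatorname{div}$ refer to $\theta$. We observe the first $k$ order statistics $X=(X_{(1)},\dots,X_{(k)})$ of a sample of size $n$, and $Y\sim F_\theta$ is independent of $X$.

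**Assumption 1** $F_\theta(x)$ is real analytic on $\Theta\times I$, $f_\theta>0$, and the Fisher information is nonsingular. Each point of $\Theta$ has a neighborhood $U$ such that, for all $m$ and all derivatives $\partial^\beta$ of positive order,
$$\int_I\sup_{\theta\in U}(1+|\partial^\beta\ell_\theta(x)|)^m\,\sup_{\theta\in U}f_\theta(x)\,dx<\infty .$$

**Assumption 2** If $F_{\theta_j}(x)\to F_\theta(x)$ for all $x$ below some point of $I$, then $\theta_j\to\theta$.

**Assumption 3** The prior is nonzero and has a locally integrable density $\nu$. For some $n_0$, almost every complete sample of size $n_0$ gives a proper posterior.

Assumption 2 says that $\theta$ can be estimated from censored data. Under Assumption 3, the marginal measure of a complete sample of size $k\ge n_0$ is $\sigma$-finite. The censored likelihood is at most a constant times $\prod_{i\le k}f_\theta(x_i)$, so the posterior $\rho_x$ is proper for almost all $x$ whenever $k\ge n_0$. Define the prediction limit $q_\alpha(x)$ and its coverage by
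$$\int F_\theta(q_\alpha(x))\,\rho_x(d\theta)=\alpha,\qquad C_{k,n}(\theta,\alpha)=P_\theta\{Y\le q_\alpha(X)\}.$$

**Definition 1** The prior is *exactly calibrated* if $C_{k,n}(\theta,\alpha)=\alpha$ for all $\theta$, all $\alpha\in(0,1)$ and all $n_0\le k\le n$.

We work on the probability scale. For $u\in(0,1)$, let
$$\mu(\theta,u)=\nabla F_\theta(x)\big|_{x=Q_\theta(u)},\qquad T_\theta=\operatorname{span}\{\mu_1(\theta,\cdot),\dots,\mu_d(\theta,\cdot)\}.$$
A prime on a function of $u$ denotes its derivative. Then $\mu'$ is the score at $Q_\theta(u)$, and $\mu(\theta,0+)=0$. So $T_\theta$ has dimension $d$, and by analyticity no nonzero element of it vanishes on an interval.

We regard functions of $u$ as vector fields on $(0,1)$, with Lie bracket $[\eta,\phi]=\eta\phi'-\eta'\phi$. Since $\partial_i\partial_jF=\partial_i\mu_j+\mu_i\mu_j'$ is symmetric in $i$ and $j$,
$$\partial_i\mu_j-\partial_j\mu_i=-[\mu_i,\mu_j].\tag{1}$$

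Let $H\phi=\phi'+\phi/(1-u)$. This operator is one-to-one on functions vanishing at $0+$. Put $h=H\mu$. The information per unit, when a fraction $p$ of the failures is observed, is
$$J_p=\int_0^p\mu'\mu'^{T}du+\frac{\mu(\cdot,p)\mu(\cdot,p)^T}{1-p}=\int_0^p hh^T\,du.\tag{2}$$
The second equality, the hazard form of the information (cf. Efron and Johnstone 1990), is checked by differentiating in $p$. For $0<p<1$, the matrix $J_p$ is positive definite and smooth in $(\theta,p)$. Both $J_p$ and $\partial_iJ_p$ are analytic in $p$. We write $J_1$ for the Fisher information.

### 2.2 The coverage error

For complete samples and smooth priors, the next formula is the integrated form of the expansion of Datta et al. (2000). We need it under censoring and for priors that may be discontinuous. Integration against a test function follows Bickel and Ghosh (1990), and the symmetric measure in the proof follows Eaton (1992).

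**Proposition 1** *Let $k/n\to p\in(0,1)$, or let $k=n$ and $p=1$. Under Assumptions 1–3, for every smooth $\varphi$ with compact support in $\Theta$,*
$$n\int\varphi(\theta)\{C_{k,n}(\theta,\alpha)-\alpha\}\,\nu(\theta)\,d\theta\ \longrightarrow\ \int\nabla\varphi^TJ_p^{-1}\mu(\theta,\alpha)\,\nu(\theta)\,d\theta.\tag{3}$$

*Proof* Let $M$ be the $\sigma$-finite measure under which $X$ has its marginal measure and $\theta_0,\theta_1,\theta_2$ are independent draws from $\rho_X$. Each pair $(\theta_i,X)$ has law $\nu(\theta)d\theta\,P_\theta(dx)$. Write $q=q_\alpha(X)$. As the posterior mean of $F_\theta(q)$ is $\alpha$, the left side of (3) equals $\int Z_n\,dM$, where
$$Z_n=\tfrac n2\{\varphi(\theta_1)-\varphi(\theta_2)\}\{F_{\theta_1}(q)-F_{\theta_2}(q)\}.$$

We first show that for compact sets $K\subset\operatorname{int}K'$ in $\Theta$, $i\ne j$ and large $n$, there are constants $c,C>0$ with
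$$M(\theta_i\in K,\ \theta_j\notin K')\le Ce^{-cn},\qquad M(\theta_i,\theta_j\in K',\ \sqrt n|\theta_i-\theta_j|>t)\le Ce^{-ct^2}.\tag{4}$$
Fix $b\in(0,p)$, and let $\hat F$ be the empirical distribution function of all $n$ lifetimes. For large $n$, $\hat F\wedge b$ is a function of $X$. Put
$$D(\theta)=\|\hat F\wedge b-F_\theta\wedge b\|_\infty,\qquad \varrho(\theta,\tilde\theta)=\|F_\theta\wedge b-F_{\tilde\theta}\wedge b\|_\infty .$$
The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) gives $P_\theta\{D(\theta)>t\}\le2e^{-2nt^2}$.

On $K'\times K'$ we have $\varrho(\theta,\tilde\theta)\ge c|\theta-\tilde\theta|$. Otherwise, compactness and Assumption 2 would produce a nonzero element of some $T_\theta$ vanishing on $(0,b)$. Since $\varrho(\theta_i,\theta_j)\le D(\theta_i)+D(\theta_j)$, the second bound in (4) follows.

By Assumption 2, $\varrho\ge3\epsilon$ on $K\times(\Theta\setminus K')$ for some $\epsilon\in(0,b/2)$. Choose $x_*\in I$ with $F_\theta(x_*)<b/2$ on $K$. By Assumption 3, there is a compact set $B\subset I^{n_0}$ of positive Lebesgue measure, with all coordinates below $x_*$, such that $\int P_\theta^{n_0}(B)\nu(\theta)d\theta<\infty$. Let $A$ be the event that some $n_0$ of the observed failures, in some order, form a point of $B$.

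If $\theta\in K$ and $D(\theta)\le\epsilon$, all lifetimes below $x_*$ are observed. Splitting the sample into disjoint blocks of size $n_0$, we see that $\{D(\theta)>\epsilon\}\cup A^c$ has exponentially small probability, uniformly on $K$. The remaining part of $\{\theta_i\in K,\theta_j\notin K'\}$ lies in $A\cap\{D(\theta_j)\ge2\epsilon\}$. Deleting $n_0$ lifetimes changes $\hat F$ by at most $n_0/n$. So for large $n$ and every $\theta$,
$$P_\theta\{A,\ D(\theta)\ge2\epsilon\}\le 2n^{n_0}P_\theta^{n_0}(B)\,e^{-2(n-n_0)\epsilon^2}.$$
Integrating against $\nu$ completes the proof of (4).

Now take $K$ with the support of $\varphi$ in its interior. We have $|Z_n|\le Cn$, and $Z_n=0$ unless $\theta_1$ or $\theta_2$ is in that support. By (4), we may restrict the integral to $\{\theta_0\in K;\ \theta_1,\theta_2\in K'\}$. There $|Z_n|\le Cn|\theta_1-\theta_2|^2$, which is uniformly integrable.

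Fix a Lebesgue point $\theta_0$ of $\nu$ with $\nu(\theta_0)>0$. Up to a constant, the log likelihood is
$$L_n(\theta)=\sum_{i\le k}\ell_\theta(X_{(i)})+(n-k)\log\{1-F_\theta(X_{(k)})\}.$$
Under $P_{\theta_0}$, the vector $S_n=n^{-1/2}\nabla L_n(\theta_0)$ is bounded in $L^2$, being a conditional expectation of the normalized complete-sample score. When $p<1$, $X_{(k)}\to Q_{\theta_0}(p)$. The uniform law of large numbers therefore gives $-n^{-1}\nabla^2L_n\to J_p(\theta_0)$ in probability, uniformly on $\sqrt n|\theta-\theta_0|\le R$.

It follows that the posterior law of $\sqrt n(\theta-\theta_0)$ and the law $N(J_p^{-1}S_n,J_p^{-1})$, both conditioned on the ball of radius $R$, differ by $o_P(1)$ in total variation. Integrate over $\theta_0\in K$ and let $R\to\infty$, using (4) and the tightness of $S_n$. We find that $(\theta_0,\sqrt n(\theta_1-\theta_2))$ converges in law to $(\theta_0,\xi)$, where $\xi\mid\theta_0\sim N(0,2J_p^{-1})$. Posterior concentration also gives $q\to Q_{\theta_0}(\alpha)$ in measure. Thus $Z_n$ converges in law to $\frac12(\nabla\varphi^T\xi)(\mu^T\xi)$, whose integral is the right side of (3). □

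**Definition 2** A nonzero locally integrable prior density $\nu$ is *matching at $p$* if, in the sense of distributions,
$$\operatorname{div}\{\nu J_p^{-1}\mu(\cdot,\alpha)\}=0\quad\text{for all }\alpha\in(0,1).\tag{5}$$

By Proposition 1, this holds if and only if all smooth local averages of the coverage error are $o(1/n)$. In particular, an exactly calibrated prior is matching at every $p$. For $p=1$, these are the uniformly predictive matching priors of Sweeting (2008), who proved the uniqueness in the next lemma for that case.

**Lemma 1** *A prior that is matching at $p$ has a smooth positive density and is unique up to a constant factor.*

*Proof* Near any point, choose $\alpha_1,\dots,\alpha_d$ so that the vectors $J_p^{-1}\mu(\cdot,\alpha_i)$ form a basis. Then (5) gives $\nabla\nu=\nu b$, where $b$ is smooth and determined by the model. Repeated differentiation shows that $\nu$ is smooth. Its zero set is open and closed, hence empty, and $\nabla\log\nu=b$. □

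### 2.3 Group models

**Definition 3** A *group model* is a family $F_g=F_0\circ g^{-1}$, $g\in G$, where $G$ is a connected Lie group acting smoothly and effectively on $I$. The family $\{F_\theta\}$ is an *open part* of it if $F_\theta=F_{g(\theta)}$ for a diffeomorphism $\theta\mapsto g(\theta)$ onto an open subset of $G$. We then identify $\Theta$ with that subset.

We use two classical results.

**(P)** A finite-dimensional Lie algebra of smooth vector fields that is generated by complete fields is the Lie algebra of a connected Lie group acting smoothly and effectively (Palais 1957).

**(L)** Up to a change of coordinate, three connected Lie groups act effectively and transitively on an open interval (Lie; see Ghys 2001, Sect. 4.1). They are the translations of $\mathbb R$, the increasing affine maps, and the *projective group*. The last consists of the increasing homeomorphisms $g$ of $\mathbb R$ with
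$$\tan g(z)=\frac{a_{11}\tan z+a_{12}}{a_{21}\tan z+a_{22}},\qquad \det(a_{ij})=1.\tag{6}$$
It is the universal cover of $SL_2(\mathbb R)$. The three groups are analytically diffeomorphic to $\mathbb R$, $\mathbb R^2$ and $\mathbb R^3$.

The following is a version of Lie's criterion for invariance (cf. Brillinger 1963).

**Lemma 2** *Under Assumptions 1 and 2, the family is an open part of a group model if and only if $T_\theta$ does not depend on $\theta$. The right Haar prior is then matching at every $p$.*

*Proof* In a group model, let $E_1,\dots,E_d$ be a basis of left invariant vector fields. Differentiating $F_{g\exp(sE_i)}=F_0\circ\exp(-sE_i)\circ g^{-1}$ shows that $\mu^TE_i$ is free of $g$. So $T_\theta$ is constant. By (2), $J_p^{-1}\mu(\cdot,\alpha)$ is a constant combination of the $E_i$. Their flows are right translations, which preserve right Haar measure, and (5) follows.

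Conversely, let $T_\theta\equiv T$. Then $\partial_i\mu_j\in T$, so $T$ is a Lie algebra by (1). For $\eta\in T$, let $E_\eta$ be the analytic vector field on $\Theta$ with $\mu^TE_\eta=\eta$. Along an integral curve $\gamma$ of $E_\eta$ we have $\frac d{ds}F_{\gamma(s)}(x)=\eta(F_{\gamma(s)}(x))$, that is,
$$F_{\gamma(s)}=\exp(s\eta)\circ F_{\gamma(0)}.\tag{7}$$
The flow of $\eta$ thus exists on all of $(0,1)$ for a uniform time, so $\eta$ is complete.

Take the group given by (P), and transfer it to a group $G$ on $I$ by means of a fixed $F_{\theta_0}$. Every $\theta$ is reached from $\theta_0$ by finitely many such curves, so $g(\theta)=Q_\theta\circ F_{\theta_0}\in G$. By (7), $g(\cdot)$ is an analytic local diffeomorphism. It is one-to-one by Assumption 2. □

The exactness in the next lemma is the known right Haar property. We include a proof to cover all the group actions that can arise here.

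**Lemma 3** *Suppose a family satisfying Assumptions 1 and 2 is an open part of a group model. Then the whole group model, with its right Haar prior, satisfies Assumptions 1–3 with $n_0=d$ and is exactly calibrated.*

*Proof* The generators of $G$ are analytic. So its fixed points are isolated, and its action on any open orbit has a discrete kernel. The groups in (L) are simply connected, so this kernel is trivial and $G$ is isomorphic to one of them. Assumption 1 extends from $\Theta$ to $G$ by translation.

In the three cases, the stabilizer of a nonfixed point is trivial, the group of dilations about a point, or the connected stabilizer of a point of the projective line. Hence, for almost every $x\in I^d$, only the identity fixes $x$, and $g\mapsto gx$ is a diffeomorphism onto an open orbit in $I^d$. Taking the coordinates of such an $x$ in a given left half-line gives Assumption 2.

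By right invariance, the image of the Haar measure under $g\mapsto gx$ is the same locally finite measure for all $x$ in one such orbit. There are countably many of these orbits. So the marginal measure of $d$ observations is $\sigma$-finite, which is Assumption 3.

Write $\nu$ for right Haar measure and $\nu(aB)=\Delta(a)\nu(B)$. Let $p_g$ be the density of $X$, and $r(g|x)$ the posterior density with respect to $\nu$. Then $r(ag|ax)=r(g|x)/\Delta(a)$. So $q_\alpha$ is equivariant, and $\psi(x,g)=F_g(q_\alpha(x))-\alpha$ is invariant. The coverage error is therefore constant. We compute it at the identity $1$, using $p_1(x)r(g|x)=p_g(x)r(1|x)$ and substituting $x=gz$:
$$\iint\psi(x,1)\,p_1(x)\,r(g|x)\,dx\,\nu(dg)=\iint\psi(z,g^{-1})\,r(g^{-1}|z)\,\frac{\nu(dg)}{\Delta(g)}\,p_1(z)\,dz.$$
Inversion carries $\Delta^{-1}\nu$ to $\nu$. So the inner integral is the posterior mean of $\psi(z,\cdot)$, which is zero. □

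## 3 Calibration and equivariance

In Sects. 3.1 and 3.2, Assumptions 1 and 2 hold and one prior $\nu$ is matching at all $p$ in a nonempty open interval. By Lemma 2, our task is to prove that $T_\theta$ is constant. We first confine the spaces $T_\theta$ to a common finite-dimensional space, and then bound the Lie algebra that each of them generates.

### 3.1 Reduction to finite dimensions

Put
$$V_p(\theta)=J_p^{-1}h(\theta,p),\qquad \zeta_p(\theta,u)=V_p(\theta)^T\mu(\theta,u).$$
Then $\zeta_p(\theta,\cdot)\in T_\theta$, and (2) gives $\partial J_p^{-1}/\partial p=-V_pV_p^T$.

**Lemma 4** (i) *For fixed $\theta$ and nonzero $\xi\in\mathbb C^d$, the zeros of $p\mapsto\xi^TV_p$ are isolated.*

(ii) *The function $\zeta_p$ is constant along the integral curves of $V_p$:*
$$V_p^T\nabla\zeta_p(\theta,u)=0\quad\text{for all }\theta,\ p,\ u.\tag{8}$$

*Proof* If (i) fails, then $\xi^TV_p\equiv0$ by analyticity, and so $c=J_p^{-1}\xi$ does not depend on $p$. Then $c^Th(\theta,p)\equiv0$, which forces $c=0$ and $\xi=0$.

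By analyticity, (5) holds for all $p\in(0,1)$. Apply $H$ in the variable $\alpha$ and put $\alpha=p$, to get $\operatorname{div}(\nu V_p)=0$. Differentiate (5) in $p$, to get $\operatorname{div}(\nu\zeta_pV_p)=0$. Together these give (8). □

We next show that (8) is a system of finite type, in the sense of Spencer (1969). The polynomial basis in the proof is that of Chung and Yao (1977).

**Lemma 5** *Each point has a neighborhood $U$ such that the spaces $T_\theta$, $\theta\in U$, span a finite-dimensional space $W$.*

*Proof* By Lemma 4(i), we can successively choose $p_1,\dots,p_{2d-1}$ so that any $d$ of the vectors $V_{p_i}$ are independent at the given point. They remain so on a ball $U$ around it. Let $\mathcal D_i=V_{p_i}^T\nabla$. Call a function *of lower order* if it is a combination of $\theta$-derivatives of $\mu$ of order less than $d$, with smooth coefficients free of $u$.

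Let $S$ be a set of $d$ indices. Each $\mu_j$ can be written as $\sum_{i\in S}c_{ij}(\theta)\zeta_{p_i}$. Apply $\prod_{i\in S}\mathcal D_i$ to this sum. Up to lower order terms, the factors commute with each other and with the $c_{ij}$, and $\mathcal D_i\zeta_{p_i}=0$ by (8). Hence $(\prod_{i\in S}\mathcal D_i)\mu_j$ is of lower order.

The principal symbols $P_S(\xi)=\prod_{i\in S}\xi^TV_{p_i}$ are linearly independent. Indeed, if $\xi\ne0$ is orthogonal to the $d-1$ vectors with indices outside $S$, then $P_S$ is the only one of them that does not vanish at $\xi$. Their number is $\binom{2d-1}{d}$, so they form a basis of the forms of degree $d$ in $d$ variables.

Thus every derivative of $\mu$ of order $d$ is of lower order. The vector $Z$ of all derivatives of order less than $d$ therefore satisfies a system $\partial_iZ=B_i(\theta)Z$. Solving along rays from the center $\theta_0$ gives $Z(\theta,u)=B(\theta)Z(\theta_0,u)$ on $U$, which proves the lemma. □

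### 3.2 A bound on the number of parameters

Write $(\operatorname{ad}\eta)\phi=[\eta,\phi]$. Say that $\phi$ is *$\eta$-finite* if the functions $(\operatorname{ad}\eta)^j\phi$, $j\ge0$, span a finite-dimensional space. Since $\operatorname{ad}\eta$ is a derivation, the $\eta$-finite functions form a Lie algebra. Also, $\phi$ is $\eta$-finite whenever $R(\operatorname{ad}\eta)\phi$ is, for some nonzero polynomial $R$.

**Lemma 6** *Let $\mathfrak g$ be a Lie algebra of analytic vector fields on an interval. Suppose it is generated by elements $\eta$ for each of which all of $\mathfrak g$ is $\eta$-finite. Then $\dim\mathfrak g\le3$.*

*Proof* Restriction to a subinterval is one-to-one, so we may choose a coordinate $z$ in which one generator is the constant $1$. Its adjoint action is $d/dz$. After complexification, every element of $\mathfrak g$ is thus a finite sum of terms $cz^me^{\lambda z}$.

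Order $\mathbb C$ lexicographically, and order the pairs $(\lambda,m)$ first by $\lambda$ and then by $m$. The *type* of a nonzero element is the largest pair occurring in it. The bracket of elements of distinct types $(\lambda,m)$ and $(\kappa,l)$ has type
$$(\lambda+\kappa,\ m+l)\ \text{ if }\kappa\ne\lambda,\qquad(2\lambda,\ m+l-1)\ \text{ if }\kappa=\lambda.$$

Suppose some generator $\eta$ contains a nonzero exponent. Reversing the order of $\mathbb C$ if necessary, we may assume that its type is $(\lambda,m)$ with $\lambda>0$. Each application of $\operatorname{ad}\eta$ raises the leading exponent by $\lambda$, until the type $(\lambda,m)$ is reached. By $\eta$-finiteness it must be reached. So every type in $\mathfrak g$ has the form $(1-j)(\lambda,m)$ with $j\ge0$.

Only two of these types have a nonnegative exponent. Hence the subspace $\mathfrak g_-$ of elements having only negative exponents has codimension at most 2. If $\mathfrak g_-\ne0$, some generator contains a negative exponent. The same argument in the reversed order then shows that all nonzero elements of $\mathfrak g_-$ have the same type, so $\dim\mathfrak g_-=1$.

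It remains to consider polynomial generators. If all have degree at most 1, then $\dim\mathfrak g\le2$. If one has degree $m\ge2$, bracketing with it raises degrees by $m-1$ until degree $m$ is reached. So the only possible degrees are $m$, $1$ and $2-m$, and again $\dim\mathfrak g\le3$. □

**Lemma 7** *For each $\theta$, the Lie algebra generated by $T_\theta$ has dimension at most 3.*

*Proof* Fix $\theta$, write $\zeta_p=\zeta_p(\theta,\cdot)$, and let $\dot\zeta_p=\partial\zeta_p/\partial p$. Let $s\mapsto\gamma(s,p)$ be the integral curve of $V_p$ starting at $\theta$, and put $\Psi=F_{\gamma(s,p)}(x)$. By (8),
$$\frac{\partial\Psi}{\partial s}=\zeta_p(\Psi),\qquad\frac{\partial\Psi}{\partial p}=\beta(s,p,\Psi),\qquad\text{where }\beta(s,p,\cdot)=\mu(\gamma,\cdot)^T\frac{\partial\gamma}{\partial p}.$$
Equating mixed derivatives gives $\partial\beta/\partial s=\dot\zeta_p-[\zeta_p,\beta]$, and $\beta=0$ at $s=0$. For small $s$, $\beta$ lies in the space $W$ of Lemma 5. So do its derivatives in $s$ at $0$, and therefore
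$$(\operatorname{ad}\zeta_p)^j\dot\zeta_p\in W\quad\text{for all }j\ge0.$$

Choose $p$ to maximize the dimension of the span of these functions. On an interval $P$ around this value there are monic polynomials $R_p$, with coefficients smooth in $p$, such that $R_p(\operatorname{ad}\zeta_p)\dot\zeta_p=0$. Differentiate this identity $j$ times in $p$. The result expresses $R_p(\operatorname{ad}\zeta_p)$, applied to the $(j+1)$th $p$-derivative of $\zeta_p$, as an element of the Lie algebra generated by the derivatives of order at most $j$. By induction, all $p$-derivatives of $\zeta_p$ are $\zeta_p$-finite.

By Lemma 4(i), these derivatives span $T_\theta$. So the Lie algebra generated by $T_\theta$ is $\zeta_p$-finite for every $p\in P$. The functions $\zeta_p$, $p\in P$, also span $T_\theta$, and Lemma 6 applies. □

### 3.3 The characterization

**Theorem 1** *Let Assumptions 1–3 hold.*

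(i) *The prior is matching at all $p$ in some nonempty open interval if and only if the family is an open part of a group model and the prior is right Haar. In that case $d\le3$.*

(ii) *The prior is exactly calibrated if and only if the conditions in* (i) *hold and $G\setminus\Theta$ has Haar measure zero.*

*Proof* Sufficiency follows from Lemmas 2 and 3. For necessity in (i), Lemma 7 gives $d\le3$, and shows that $T_\theta$ is closed under brackets when $d=3$. Fix $\theta$ and take $W$ from Lemma 5. It contains every $\partial_i\mu_j$. Each $\phi\in W$ vanishes at $0+$ and has $H\phi\in L^2(0,p)$. Define
$$L_p\phi=(H\phi)(p)-\int_0^p(H\zeta_p)(H\phi)\,du .$$
This is a recursive residual of the kind used by Khmaladze (1981). By (2), $L_p$ annihilates $T_\theta$.

Conversely, suppose $L_p\phi=0$ for all $p$. The vector $c_p=J_p^{-1}\int_0^ph\,H\phi\,du$ has derivative $V_pL_p\phi=0$, so it is a constant $c$. Then $H\phi=c^Th$, and $\phi\in T_\theta$.

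We show that the matrices $A_p=(L_p\partial_i\mu_j)_{ij}$ vanish, using two properties. First, (8) implies that $\sum_{ij}V_t^iV_t^j\,\partial_i\mu_j\in T_\theta$. Hence
$$V_t^TA_pV_t=0\quad\text{for all }p,t\in(0,1).\tag{9}$$
Second, $L_p$ depends on $\theta$ only through $\zeta_p$, so it is constant along the integral curve of $V_p$. Differentiating $L_p\mu_j=0$ along that curve gives $V_p^TA_p=0$. As $V_p$ has isolated zeros, every $A_p$ is singular.

If $d=3$, then $A_p$ is symmetric by (1). So in all cases the quadratic form of $A_p$ has rank at most 2, and is a product of two complex linear forms. By (9) and Lemma 4(i), one of these is zero. Thus $A_p$ is antisymmetric. It is then zero: trivially if $d=1$, because it is singular if $d=2$, and because it is symmetric if $d=3$.

Therefore $\partial_i\mu_j\in T_\theta$ for all $i,j$ and $\theta$. So $\mu$ satisfies a linear system in $\theta$ with smooth coefficients free of $u$, and $T_\theta$ is constant. Lemma 2 gives the group, and Lemma 1 identifies the prior.

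For necessity in (ii), Proposition 1 shows that the conditions in (i) hold. Now regard $\nu$ as a prior on the whole group model that vanishes off $\Theta$. Proposition 1 applies to this model by Lemma 3. The left side of (3) is zero for every test function on $G$, so the extended prior is matching. By Lemma 1, its density is positive almost everywhere on $G$. □

## 4 Examples

**Example 1** Suppose there is no $x\in I$ at which $F_\theta(x)$ is free of $\theta$. Then the group in Theorem 1 is transitive, and (L) lists all exactly calibrated models. For an increasing transformation $\psi$ and a variable $Z$ with known distribution, they are as follows, up to null sets of parameters.

| $d$ | Model | Prior |
|---|---|---|
| 1 | $\psi(Y)=m+Z$ | $dm$ |
| 2 | $\psi(Y)=m+\sigma Z$ | $dm\,d\sigma/\sigma$ |
| 3 | $\psi(Y)=\tau+\arctan(m+\sigma\tan Z)$ | $d\tau\,dm\,d\sigma/\sigma$ |

In the last row, the arctangent is taken on the same branch as $Z$. The parameters come from the Iwasawa decomposition of the group (6). Related families on the circle were studied by Kato and Jones (2010).

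**Example 2** By Theorem 1, no family satisfying Assumptions 1 and 2 with four or more parameters has an exactly calibrated prior. In lower dimensions it suffices to examine $T_\theta$.

For the gamma family with unknown shape $a$ and unknown scale, $T_\theta$ contains $\phi_a(u)=xf_\theta(x)|_{x=Q_\theta(u)}$. As $u\to0$,
$$\phi_a(u)-au\sim-\frac{a}{a+1}\,\Gamma(a+1)^{1/a}\,u^{1+1/a}.$$
So the functions $\phi_a$ span an infinite-dimensional space, and $T_\theta$ is not constant. No prior is matching over an interval of censoring fractions.

**Example 3** This example shows that Theorem 1(i) fails if only complete samples are considered. It also supplies the two-parameter family sought by Sweeting (2008, Sect. 3). Let $Y=m+\sinh(e^sZ)$, with $Z$ standard normal and $(m,s)\in\mathbb R^2$. This is a subfamily of the $S_U$ system of Johnson (1949). Let $f_0$ be the standard normal density and $z$ its $u$ quantile. Then
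$$\mu_m=-\frac{e^{-s}f_0(z)}{\cosh(e^sz)},\qquad\mu_s=-zf_0(z).$$
By symmetry, $J_1=\operatorname{diag}(y(s)^2,2)$, where
$$y(s)^2=E\left[\frac{\{e^{-s}Z+\tanh(e^sZ)\}^2}{\cosh^2(e^sZ)}\right].$$
Now $\mu_m/y^2$ is free of $m$ and $\mu_s$ is free of $s$. Hence the prior $dm\,ds$ is matching at $p=1$. Its posterior is proper for $n\ge2$.

If any group preserving this model were transitive on the parameters, the Fisher metric would have constant curvature. This means $d^2y/ds^2=cy$ for a constant $c$. But $y\sim e^{-s}$ as $s\to-\infty$, while $y$ is asymptotic to a positive multiple of $e^{-s/2}$ as $s\to\infty$. No solution of that equation has both properties.

## 5 Design-dependent priors and regression

Objective priors are often allowed to depend on the design of the experiment, as Jeffreys' prior does. We now determine what this freedom gains.

Let a covariate have levels $w=1,\dots,r$, with lifetime distributions $F_{\theta w}$. We impose Assumption 1 at each level, except that only the sum of the Fisher informations must be nonsingular. Assumption 2 now refers to convergence at all levels, and Assumption 3 to $n_0$ observations from each level. The functions $\mu$ and $h$, and the elements of $T_\theta$, are functions of $s=(w,u)$.

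A *design* is a finite list of independent tests in which every level occurs. The $j$th test uses $n_j\sim\lambda_jn$ units at level $w_j$, with $\lambda_j>0$, and observes a limiting fraction $p_j\in(0,1)$ of them. Its total information is $J=\sum_j\lambda_jJ_{w_j,p_j}$, which is positive definite.

Proposition 1 holds with $J$ in place of $J_p$, for prediction at any level. In its proof, take $D$ and $\varrho$ to be maxima over the tests, let $B$ consist of samples with $n_0$ lifetimes from each level, and add the log likelihoods. Accordingly, $\nu$ is *matching for the design* if
$$\operatorname{div}\{\nu J^{-1}\mu(\cdot,s)\}=0\quad\text{for all }s.\tag{10}$$
Lemmas 1 and 2 also hold, with the same proofs. The groups now act by $(w,y)\mapsto(w,g_w(y))$. These are data-dependent transformations of the predictand, of the form considered by Zhou and Nayak (2015).

**Theorem 2** *Under Assumptions 1 and 2, every design has a matching prior if and only if there are smooth functions $\Gamma_{ij}^l$ and $v>0$ on $\Theta$ such that*
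$$\partial_i\mu_j+\partial_j\mu_i=2\sum_l\Gamma_{ij}^l\mu_l,\qquad\sum_i\Gamma_{ij}^i=\partial_j\log v.\tag{11}$$
*The matching prior is then*
$$\nu\propto v^2/\sqrt{\det J}.\tag{12}$$
*It is the same for all designs if and only if the family is an open part of a group model, in which case it is right Haar.*

*Proof* Suppose every design has a matching prior. Let $N_{ij}$ be the class of $\partial_i\mu_j+\partial_j\mu_i$ modulo $T_\theta$. This defines a symmetric bilinear map $N$ that does not depend on the parametrization. With $(J^{ij})=J^{-1}$, Eq. (10) gives $\sum_{ij}J^{ij}N_{ij}=0$ for every design.

For a given design, put $V_s=J^{-1}h(\cdot,s)$ and $K(s,t)=V_s^Th(\cdot,t)$. Let $s=(w,u)$ and $t=(\tilde w,\tilde u)$, and replace $J$ by $J+\lambda J_{w,u}+\tilde\lambda J_{\tilde w,\tilde u}$ in the last identity. Differentiating in $\lambda$ and $\tilde\lambda$ at zero, and then in $u$ and $\tilde u$, we get
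$$K(s,t)\,N(V_s,V_t)=0.\tag{13}$$

Call two levels *linked* at $\theta$ if $K$ does not vanish identically for that pair of levels. By analyticity and (13), $N(V_s,V_t)=0$ whenever the levels of $s$ and $t$ are linked. The $V_s$ span $\mathbb R^d$, so for $r=1$ this already gives $N=0$.

For general $r$, choose a design, and a point $\theta$ in any given open set, to maximize the number of linked pairs. Links survive small perturbations. By maximality, the links are therefore unchanged when we move $\theta$ slightly or add a small test.

Adding a test at $s_*=(w_*,u_*)$ and differentiating $K(s,t)$ in its weight and in $u_*$ gives $-K(s,s_*)K(s_*,t)$. This product must vanish if the levels of $s$ and $t$ are not linked. So linkage is transitive. A level not linked to itself has $h=0$ near $\theta$, and the other levels fall into equivalence classes $C$.

Near $\theta$, the spaces $E_C=\operatorname{span}\{\nabla F_{\theta w}(x):w\in C,\ x\in I\}$ are orthogonal for $J^{-1}$ and sum to $\mathbb R^d$. Their dimensions are thus locally constant. From each class take $\dim E_C$ of the functions $F_{\theta w}(x)$ with independent gradients, and use them as coordinates. The distributions in each class then depend only on that class's coordinates. So $\partial_i\mu_j=0$ when $i$ and $j$ belong to different classes. Within each class, $N$ vanishes by (13). Hence $N=0$ on a dense set, and so everywhere. This is the first equation in (11).

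Now assume that equation, and sum over repeated indices. The same equation holds for $h$, and it implies
$$\partial_lJ_{ij}+\partial_iJ_{jl}+\partial_jJ_{li}=2(\Gamma_{li}^aJ_{aj}+\Gamma_{ij}^aJ_{al}+\Gamma_{jl}^aJ_{ai}).$$
Indeed, this identity holds with $hh^T$ in place of $J$, and it passes to the integrals (2) in the sense of distributions. Contracting with $J^{ij}$ gives
$$J^{ij}\partial_iJ_{jl}=2\Gamma_{il}^i+J^{ij}\Gamma_{ij}^aJ_{al}-\tfrac12\partial_l\log\det J.$$
Therefore
$$\operatorname{div}(J^{-1}\mu)=J^{ij}\Gamma_{ij}^a\mu_a-J^{ij}(\partial_iJ_{jl})J^{la}\mu_a=\left(\tfrac12\partial_l\log\det J-2\Gamma_{il}^i\right)J^{la}\mu_a .$$
So (10) is equivalent to $\partial_l\log\nu=2\Gamma_{il}^i-\frac12\partial_l\log\det J$. This proves both the criterion (11) and the formula (12).

Finally, suppose (12) is the same prior for all designs. Then $\det(J+\lambda J_{w,u}+\tilde\lambda J_{\tilde w,\tilde u})/\det J$ is free of $\theta$. Differentiating its logarithm as before shows that $K(s,t)^2$ is free of $\theta$, and so is $K(s,t)$ by continuity. The functions $K(\cdot,t)$ span $HT_\theta$. So $T_\theta$ is constant, and Lemma 2 gives the group. The converse follows from Lemmas 1 and 2. □

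*Remark 1* Regard the $\Gamma_{ij}^l$ as the coefficients of a connection. By (11), $\mu^T\dot\gamma$ is constant along each geodesic $\gamma$, so (7) holds along it. Hence
$$F_{\gamma(0)}\circ Q_{\gamma(s)}\circ F_{\gamma(0)}=F_{\gamma(-s)}.$$
The family is thus locally closed under reflection in each of its members, which is the structure of a locally symmetric space (Loos 1969). The function $v$ is its volume element. For a location-scale family, $v=\sigma^{-3/2}$ and Jeffreys' prior is $\sigma^{-2}$, so (12) returns $\sigma^{-1}$.

**Theorem 3** *Let $r=1$, and let Assumptions 1 and 2 hold. Every design has a matching prior if and only if one of the following holds.*

(a) *The family is an open part of a group model.*

(b) *$d=2$ and, after an increasing transformation of the data, the family is an open part of $\{F_0\circ g^{-1}\}$, where $g$ ranges over the maps* (6) *with $a_{21}=a_{12}$, or over those with $a_{21}=-a_{12}$.*

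*The two cases are exclusive. In case* (b)*, the matching prior is $a_{11}^{-2}(\det J)^{-1/2}$ in the coordinates $(a_{11},a_{12})$, wherever $a_{11}\neq0$.*

*Proof* Assume (11), and let a semicolon denote covariant differentiation. By (1), $\mu_{j;i}=-\frac12[\mu_i,\mu_j]$. The Jacobi identity then gives $\mu_{j;il}=\frac14[\mu_l,[\mu_i,\mu_j]]$. Antisymmetrizing in $i$ and $l$ shows that $[[\mu_l,\mu_i],\mu_j]$ is a combination of the $\mu_a$, with coefficients given by the curvature.

Hence $\mathfrak g=T_\theta+[T_\theta,T_\theta]$ is a finite-dimensional Lie algebra. Its spanning functions satisfy a closed linear system in $\theta$, so $\mathfrak g$ is free of $\theta$. By Lemma 6, $\dim\mathfrak g\le3$. If $\dim\mathfrak g=d$, then $T_\theta$ is constant and (a) holds. Otherwise, $d=2$ and $\dim\mathfrak g=3$.

In the latter case, Remark 1 shows that the elements of $T_\theta$ are complete. As in Lemma 2, (P) gives a group $G$ and a one-to-one immersion $g(\cdot)$ with $F_\theta=F_{\theta_0}\circ g(\theta)^{-1}$. By (L), applied to an open orbit, $\mathfrak g\cong\mathfrak{sl}_2$, and so $[\mathfrak g,\mathfrak g]=\mathfrak g$. If all elements of $\mathfrak g$ vanished at a point, with least order $m\ge1$, all brackets would vanish there to order at least $2m$. This is impossible, so $G$ is transitive and is the projective group.

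Let $A(\theta)$ be the matrix of $g(\theta)$ in (6). By (7), near any point these matrices have the form $A(\theta)\exp X$, where $X$ ranges over a plane of traceless matrices. The plane is $\{X:\operatorname{tr}(C_0X)=0\}$ for a traceless $C_0\ne0$. It is a subalgebra exactly when $\det C_0=0$, so here $\det C_0\ne0$.

Since $\exp X$ is a combination of $X$ and the identity, $\operatorname{tr}(C_0\exp X)=0$. Thus $\operatorname{tr}(CA)=0$ locally, for a nonsingular $C$. This $C$ is unique up to scale, so the relation holds on all of $\Theta$. Changing the transformation of the data and $F_0$ multiplies $A$ on the left and right by elements of $SL_2(\mathbb R)$. This reduces the relation to $a_{21}=\pm a_{12}$, according to the sign of $\det C$, and proves (b).

Conversely, in case (b) the matrices $A$ form a surface in a three-dimensional linear space, with basis $A,\partial_1A,\partial_2A$. Write $\partial_i\partial_jA=\Gamma_{ij}^l\partial_lA+\kappa_{ij}A$ and $X_j=A^{-1}\partial_jA$. Then
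$$\partial_iX_j+\partial_jX_i-2\Gamma_{ij}^lX_l=2\kappa_{ij}\mathrm{Id}-(X_iX_j+X_jX_i).$$
The left side is traceless and the right side is a scalar matrix, so both vanish. As $\mu_j$ is a fixed linear image of $X_j$, the first equation in (11) holds.

The second holds with $v=|\det(A,\partial_1A,\partial_2A)|$, the determinant being taken in that three-dimensional space. In the coordinates $(a_{11},a_{12})$ this is proportional to $1/|a_{11}|$, and (12) gives the stated prior. Finally, $X_1$ and $X_2$ do not span a subalgebra, so (a) fails. □

## 6 Discussion

Equivariance is usually presented as a principle that one may adopt when a group happens to be available. Theorem 1 shows that in a censored life test it is a consequence of asking Bayesian limits to have their nominal coverage. It is enough that the leading error term vanish under arbitrarily light censoring. The family then extends to a group model in which the whole error vanishes, for every $d\le k\le n$.

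The conclusion depends on how much is asked of the prior. One prior for many designs requires a group. A separate prior for each design requires only a symmetric space. A prior for complete samples alone may exist without either structure, as in Example 3.

We have not shown that *exact* calibration for complete samples of all sizes forces a group when $d\ge2$. Example 3 shows that a proof would have to go beyond the term of order $1/n$. We also do not claim exact coverage for the families in Theorem 3(b). Finally, our arguments use analyticity and a support free of $\theta$, so threshold parameters and merely smooth families remain to be studied.
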